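# EF-RS: Optimal Rates for Distributed Optimization with Biased and Unbiased Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The EF-BV theorem (Condat et al., 2022; Yi, 2025) gives linear convergence of distributed gradient descent for compressors with bias $\eta$ and variance $\omega$. Its gain from using $n$ workers, however, is at most $1/\eta$. We remove this limit. First, we show that a compressor with contraction parameter $\alpha$ can be made unbiased, with variance arbitrarily close to $1/\alpha-1$, while still transmitting only one of its outputs. Second, we design control variates that follow the common and the individual parts of the gradients at different speeds. Under the assumptions of EF-BV, the resulting algorithm, EF-RS, needs
$$
\mathcal O\left(\left(\frac1\alpha+\Big(1+\frac1{\alpha n}\Big)\frac L\mu+\frac{1}{\alpha\sqrt n}\frac{L_\pm}{\mu}\right)\log\frac1\epsilon\right)
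$$
rounds, where $L_\pm^2$ is the Hessian variance. This improves on EF-BV by a factor of up to $n$. For unbiased compressors, it improves on MARINA and DASHA by a factor of up to $\sqrt n$. We prove a matching lower bound for zero-respecting compressed gradient methods, and we give the corresponding results for general nonconvex problems.

## 1 Introduction

We study the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^nf_i, \tag{1}
$$
where worker $i$ holds $f_i$ and sends compressed vectors to a master. The function $R$ is proper, closed and convex. Each $f_i$ is $L_i$-smooth and may be nonconvex. We set $\tilde L:=(\frac1n\sum_iL_i^2)^{1/2}$, and $L\le\tilde L$ is a smoothness constant of $f$. Following Szlendak et al. (2022), we also use a constant $L_\pm$ such that, for all $x,y$,
$$
\frac1n\sum_{i=1}^n\big\|\nabla (f_i-f)(x)-\nabla (f_i-f)(y)\big\|^2\le L_\pm^2\|x-y\|^2 . \tag{2}
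$$
This is not an extra assumption, since we can and do take $L_\pm\le\tilde L$.

Below, $\mu$ is a Polyak–Łojasiewicz (PŁ) or Kurdyka–Łojasiewicz (KŁ) constant, and $\alpha\in(0,1]$ is the contraction parameter of the optimally scaled compressor (Section 2). The relevant round complexities have the form
$$
\mathcal O\left(\left(\frac1\alpha+\frac{L+M}{\mu}\right)\log\frac1\epsilon\right), \tag{3}
$$
so that $M$ measures the price of compression.

**Prior work: biased compressors.** EF21 (Richtárik et al., 2021) has $M=\tilde L/\alpha$. Richtárik et al. (2024) replaced $\tilde L$ by $L_{\rm AM}:=\frac1n\sum_iL_i$. The tight analysis of Berg Thomsen et al. (2026) shows that the worst-case rate of EF21 does not improve with $n$. EF-BV (Condat et al., 2022; Yi, 2025, Theorems 2.4.1 and 2.4.2) separates bias from variance and has $M=\sqrt{r_{\rm av}}\,\tilde L/\alpha$. The factor $r_{\rm av}$ decreases with $n$, but it always satisfies $r_{\rm av}\ge\eta^2$.

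**Prior work: unbiased compressors.** With independent unbiased compressors, MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2023) have $M=\tilde L/(\alpha\sqrt n)$. Szlendak et al. (2022) sharpened $\tilde L$ to a constant of order $L+L_\pm$. They removed $L$ from $M$ for specially correlated compressors, such as permutation sparsifiers. Similarity can also be exploited when the master holds data and solves subproblems (Bylinkin and Beznosikov, 2024), which is a different setting from ours.

**Motivation and challenge.** Two gaps remain. A constant bias cancels almost all the benefit of having many workers. Moreover, for a general compressor, the known bounds do not exploit $L_\pm\ll L$. We therefore ask:

*Is there an algorithm that (a) accepts every compressor covered by EF-BV, (b) gains from $n$ and from similarity whatever the bias, and (c) has an optimal rate?*

**Table 1.** The term $M$ in (3), up to absolute constants, for $\alpha\le1/2$.

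| Method | Compressors | $M$ |
|---|---|---|
| EF21 | contractive | $L_{\rm AM}/\alpha$ |
| EF-BV | $\mathbb C(\eta,\omega)$ | $\sqrt{r_{\rm av}}\,\tilde L/\alpha\ \ge\ \eta\tilde L/\alpha$ |
| MARINA, DASHA (best known form) | unbiased | $(L+L_\pm)/(\alpha\sqrt n)$ |
| **EF-RS** (Theorems 2 and 3) | all of the above | $L/(\alpha n)+L_\pm/(\alpha\sqrt n)$ |
| **Lower bound** (Theorem 5) | worst case | $L/(\alpha n)+L_\pm/(\alpha\sqrt n)$ |

**Contributions.** The answer is yes.

1. We prove a converse to the standard fact that a scaled unbiased compressor is contractive, with a sharp constant (Theorem 1).
2. We propose EF-RS, for *Error Feedback with Random Stopping*, and prove the rate in Table 1 under the PŁ and KŁ conditions (Theorems 2 and 3). We also treat the general nonconvex case (Theorem 4).
3. We show that these rates cannot be improved by zero-respecting compressed gradient methods (Theorem 5).

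The improvement costs local work. With a biased compressor, a worker calls it $2/\alpha$ times per round on average, although it computes one gradient and sends one message. With an unbiased compressor, one call suffices.

## 2 Compressors and their properties

### 2.1 Three classes of compressors

A compressor is a possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$. Each call uses fresh randomness that is private to the calling worker. We use the following classes, where the conditions hold for all $x$.

- $\mathbb U(\omega)$: $\ \mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$.
- $\mathbb B(\alpha)$: $\ \mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$.
- $\mathbb C(\eta,\omega)$, with $\eta<1$: $\ \|\mathbb E\,\mathcal C(x)-x\|\le\eta\|x\|$ and $\mathbb E\|\mathcal C(x)-\mathbb E\,\mathcal C(x)\|^2\le\omega\|x\|^2$.

For $\mathcal C\in\mathbb C(\eta,\omega)$, let
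$$
r:=\min_{\tau\in(0,1]}\ (1-\tau+\tau\eta)^2+\tau^2\omega<1,\qquad \alpha:=1-r,
$$
and let $\tau^\star$ be the minimizer. Then $\tau^\star\mathcal C\in\mathbb B(\alpha)$ (Yi, 2025, Proposition 2.2.2). If $\omega\ge\eta(1-\eta)$, then $\alpha=(1-\eta)^2/((1-\eta)^2+\omega)$. In particular, $\alpha=1/(1+\omega)$ for $\mathbb U(\omega)$.

### 2.2 Removing the bias by random stopping

Let $\mathcal C\in\mathbb B(\alpha)$, $\theta\in(0,1)$ and $q:=1-\theta\alpha$. Given $x$, define
$$
y_0:=\frac x\alpha,\qquad m_j:=\mathcal C(y_j),\qquad y_{j+1}:=\frac{y_j-\theta m_j}{q}. \tag{4}
$$
Draw $J$ independently, with $\mathbb P(J=j)=\theta\alpha q^j$ for $j\ge0$, and set
$$
\mathcal Q(x):=m_J .
$$
The worker draws $J$ first and stops at $m_J$, so it makes $1/(\theta\alpha)$ calls on average. Only $m_J$ is sent, and the master does not need to know $J$. Since $m_J$ is a fresh output of $\mathcal C$, any uniform bound on the expected message length of $\mathcal C$ also holds for $\mathcal Q$.

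**Theorem 1.** *For every $\mathcal C\in\mathbb B(\alpha)$ and $\theta\in(0,1)$,*
$$
\mathcal Q\in\mathbb U\left(\frac{1-\alpha}{(1-\theta)\alpha}\right).
$$

*Proof.* For all vectors $y,m$,
$$
\|y-\theta m\|^2=(1-\theta)\|y\|^2+\theta\|y-m\|^2-\theta(1-\theta)\|m\|^2 .
$$
Apply this to $y_j,m_j$, use $\mathcal C\in\mathbb B(\alpha)$, and multiply by $q^{j-1}$:
$$
q^{j+1}\mathbb E\|y_{j+1}\|^2+\theta(1-\theta)q^{j-1}\mathbb E\|m_j\|^2\le q^j\,\mathbb E\|y_j\|^2 . \tag{5}
$$
Summing over $j$ gives
$$
\mathbb E\|\mathcal Q(x)\|^2=\theta\alpha\sum_{j\ge0}q^j\mathbb E\|m_j\|^2\le\frac{\alpha q}{1-\theta}\|y_0\|^2=\left(1+\frac{1-\alpha}{(1-\theta)\alpha}\right)\|x\|^2 .
$$
It remains to prove unbiasedness. By (4), for every $k$,
$$
x=\sum_{j<k}\theta\alpha q^jm_j+\alpha q^ky_k .
$$
By (5), $\mathbb E\|q^ky_k\|^2\le q^k\|y_0\|^2\to0$. Taking expectations and letting $k\to\infty$ yields $\mathbb E\,\mathcal Q(x)=x$. ∎

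As $\theta\to0$, the variance tends to $1/\alpha-1$, and this value cannot be lowered. Indeed, top-$k$ has $\alpha=k/d$. Any unbiased $\mathcal Q$ with $k$-sparse outputs satisfies, at $x=(1,\dots,1)$,
$$
\mathbb E\|\mathcal Q(x)\|^2\ge\frac1k\mathbb E\|\mathcal Q(x)\|_1^2\ge\frac1k\|x\|_1^2=\frac1\alpha\|x\|^2 .
$$

Sampling one term of a telescoping series is a known debiasing device (Rhee and Glynn, 2015). The closest work is by Zukerman et al. (2025), who apply it to a hierarchy of compressors ending with the identity and transmit the difference of two levels. Huang et al. (2022) compress residuals repeatedly and transmit every stage. Other constructions use a second, unbiased compressor (Horváth and Richtárik, 2021) or a shared random rotation (Vargaftik et al., 2021). Theorem 1 uses one arbitrary contractive compressor as a black box, and the damping $\theta$ gives the sharp variance.

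## 3 Proposed algorithm EF-RS

Let worker $i$ have a compressor $\mathcal C_i\in\mathbb C(\eta,\omega)$. If $\eta=0$, we set $\mathcal Q_i:=\mathcal C_i$. Otherwise, we obtain $\mathcal Q_i$ by applying Theorem 1 to $\tau^\star\mathcal C_i$ with $\theta=1/2$. A compressor given in $\mathbb B(\alpha)$ is treated in the same way, without scaling. In all cases,
$$
\mathcal Q_i\in\mathbb U(\hat\omega)\quad\text{for some}\quad \hat\omega\le\frac{2r}{\alpha},\qquad r=1-\alpha. \tag{6}
$$

> **Algorithm 1: EF-RS**
>
> **Input:** $x^0\in\operatorname{dom}R$; $h_1^0,\dots,h_n^0\in\mathbb R^d$; $\gamma>0$; $\lambda,\nu,c\in(0,1]$. Set $g^0:=\frac1n\sum_ih_i^0$ and $e_i^0:=0$.
>
> **For** $t=0,1,\dots$:
>
> 1. Worker $i$ computes $v_i^t:=\nabla f_i(x^t)-h_i^t$ and sends $d_i^t:=\mathcal Q_i(v_i^t+c\,e_i^t)$.
> 2. The master broadcasts $d^t:=\frac1n\sum_id_i^t$.
> 3. All nodes set $g^{t+1}:=g^t+\nu d^t$ and $x^{t+1}:=\operatorname{prox}_{\gamma R}(x^t-\gamma g^{t+1})$.
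> 4. Worker $i$ sets $e_i^{t+1}:=e_i^t+\lambda(v_i^t-d_i^t)$ and $h_i^{t+1}:=h_i^t+\lambda v_i^t+(\nu-\lambda)d^t$.

As in EF-BV, a round uses one compressed message per worker and one broadcast vector. We choose
$$
\nu:=\frac1{1+32\hat\omega/n},\qquad \rho:=\frac1{1+32\hat\omega},\qquad \lambda:=\sqrt{\rho\nu},\qquad c:=\sqrt{\rho/\nu}. \tag{7}
$$
Thus $\lambda=\nu c$, $\rho=\lambda c$ and $\rho\le\lambda\le\nu\le1$.

### 3.1 EF21 and DASHA as particular cases

Suppose that $\lambda=\nu$, instead of (7). Then $h_i^t-e_i^t$ increases by $\lambda d_i^t$ in each round. With $c=1$, the iteration is EF21 with compressors $\lambda\mathcal Q_i$. With $\lambda=\nu=1$, it is DASHA with momentum $c$. Damped feedback of an error memory appears in EControl (Gao et al., 2024), and local averaging before compression appears in Fatkhullin et al. (2023).

The additional ingredient here is the term $(\nu-\lambda)d^t$. It is the same for all workers, so it acts only on the mean of the residuals $v_i^t$. The mean is corrected at the fast rate $\nu$, the deviations from the mean at the rate $\lambda$, and the compression noise stored in $e_i^t$ at the slow rate $\rho$.

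## 4 Linear convergence results

Assume that $f+R$ has a minimizer $x^\star$, and write $\Delta(x):=(f+R)(x)-(f+R)(x^\star)$. The KŁ condition with constant $\mu>0$ states that
$$
\|\nabla f(x)+u\|^2\ge2\mu\,\Delta(x)\qquad\text{for all }x\text{ and all }u\in\partial R(x).
$$
For $R=0$, this is the PŁ condition.

A bar denotes an average over the workers. We define
$$
\mathcal L:=8\Big(1+\frac{32\hat\omega}n\Big)L+10\sqrt{\frac{\hat\omega(1+32\hat\omega)}n}\,L_\pm
$$
and
$$
H^t:=\frac{18}\nu\|\bar v^t\|^2+\frac9\rho\|\bar e^t\|^2+\frac{90\hat\omega}{nc}\cdot\frac1n\sum_{i=1}^n\|v_i^t-\bar v^t\|^2 .
$$
Note that $H^0=0$ if $h_i^0=\nabla f_i(x^0)$ for all $i$.

**Theorem 2.** *Let $R=0$ and let $f$ satisfy the PŁ condition. Run EF-RS with (7) and $0<\gamma\le1/(L+\mathcal L)$. Then $\Psi^t:=\Delta(x^t)+\frac\gamma2H^t$ satisfies, for all $t\ge0$,*
$$
\mathbb E\,\Psi^t\le\max\Big(1-\gamma\mu,\ 1-\frac\rho{10}\Big)^t\,\Psi^0 .
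$$

**Theorem 3.** *Let $f+R$ satisfy the KŁ condition. Run EF-RS with (7) and $0<\gamma\le1/(2L+\mathcal L)$. Then $\Psi^t:=(1+\frac{\gamma\mu}2)\Delta(x^t)+\frac\gamma2H^t$ satisfies, for all $t\ge0$,*
$$
\mathbb E\,\Psi^t\le\max\Big(\frac1{1+\gamma\mu/2},\ 1-\frac\rho{10}\Big)^t\,\Psi^0 .
$$

The proofs are in Appendices A and B.

**Remark 1 (complexity).** With the largest allowed $\gamma$, (6) gives the round complexity
$$
\mathcal O\left(\left(\frac1\alpha+\frac L\mu+\frac1{\alpha\mu}\Big(\frac rn\,L+\sqrt{\frac rn}\,L_\pm\Big)\right)\log\frac{\Psi^0}\epsilon\right). \tag{8}
$$
The algorithm does not need to know $\mu$. We have not optimized the numerical constants, and the comparisons below hold up to absolute constants.

### 4.1 Implications for biased compressors

The complexity of EF-BV is (8) with $\sqrt{r_{\rm av}}\,\tilde L$ in place of $\frac rnL+\sqrt{r/n}\,L_\pm$. Here $r_{\rm av}$ is defined like $r$, with $\omega$ replaced by a constant $\omega_{\rm ran}$ such that the variance of $\frac1n\sum_i\mathcal C_i(x_i)$ is at most $\frac{\omega_{\rm ran}}n\sum_i\|x_i\|^2$. That analysis allows correlated compressors, in which case EF-RS uses only their marginal laws.

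Taking a single nonzero $x_i$ shows that we may assume $\omega\le n\omega_{\rm ran}$. Hence $r_{\rm av}\ge\max(\eta^2,r/n)$, whereas
$$
\frac rnL+\sqrt{\frac rn}L_\pm\le2\sqrt{\frac rn}\,\tilde L .
$$
So (8) is never worse than the bound for EF-BV. When $\eta$ is bounded away from zero, the compression term is smaller by a factor of order at least $\sqrt n$. The factor is of order at least $n$ if also $L_\pm\le L/\sqrt n$. This covers top-$k$ with $k\le d/2$, and the compressors comp-$(k,d/2)$ in the experiments of Yi (2025), for which $\eta^2=1/2$. Since $\tilde L/\sqrt n\le L_{\rm AM}$, (8) is also never worse than the bound of Richtárik et al. (2024).

### 4.2 Implications for unbiased compressors

For $\mathcal C_i\in\mathbb U(\omega)$ with $\omega\ge1$, we obtain
$$
M=\frac\omega nL+\frac\omega{\sqrt n}L_\pm\qquad\text{in place of}\qquad \frac\omega{\sqrt n}(L+L_\pm).
$$
When $\omega$ is of order $n$, this is the rate that Szlendak et al. (2022) obtain with permutation sparsifiers. EF-RS attains it with any unbiased compressor, without correlation between workers and without uncompressed rounds.

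### 4.3 Implications for strongly convex problems

With convexity, one can accelerate. Let $R=0$, let every $f_i$ be $L_{\max}$-smooth and $\mu$-strongly convex, and set $\kappa:=L_{\max}/\mu$. He et al. (2023a) prove that ADIANA with independent compressors in $\mathbb U(\omega)$ reaches $\mathbb E\,\Delta\le\epsilon$ in
$$
\tilde{\mathcal O}\big((\omega+(1+\omega/\sqrt n)\sqrt\kappa)\log(1/\epsilon)\big)
$$
rounds, where $\tilde{\mathcal O}$ hides logarithms independent of $\epsilon$. Applying this result to the compressors $\mathcal Q_i$ gives the following.

**Corollary 1.** *In this setting, for any compressors in $\mathbb B(\alpha)$, it suffices to use*
$$
\tilde{\mathcal O}\left(\left(\frac1\alpha+\Big(1+\frac1{\alpha\sqrt n}\Big)\sqrt\kappa\right)\log\frac1\epsilon\right)\ \text{rounds}.
$$

This improves on the bound $\tilde{\mathcal O}(\alpha^{-1}\sqrt\kappa\log(1/\epsilon))$ of He et al. (2023b). It does not contradict their lower bound, whose compressors force all workers to share the same randomness.

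## 5 Sublinear convergence in the nonconvex case

**Theorem 4.** *Let $R=0$ and $f^{\inf}:=\inf f>-\infty$. Run EF-RS with (7) and $0<\gamma\le1/(L+\mathcal L)$. If $\hat x$ is uniform on $x^0,\dots,x^{T-1}$, then*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2(f(x^0)-f^{\inf})}{\gamma T}+\frac{H^0}T .
$$

The proof is in Appendix B. The stepsize improves on that of Yi (2025, Theorem 2.5.1) as described in Section 4.1.

## 6 Lower bounds

We take $R=0$ and consider *zero-respecting compressed gradient methods*. Such a method maintains a set $S^t$ of coordinates known to the master, with $S^0=\emptyset$. Round $t$ has three steps.

1. All workers evaluate their gradients at a common point $x^t$ supported in $S^t$.
2. Worker $i$ chooses a vector supported in $S^t\cup\bigcup_{s\le t}\operatorname{supp}\nabla f_i(x^s)$. It may use any computation on the information it has, including trial calls to its compressor. It then sends a fresh output of the compressor for this vector.
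3. The supports of the messages are added to $S^t$ to form $S^{t+1}$.

The output $\hat x$ after $T$ rounds is supported in $S^T$.

Let $\mathcal B_\alpha$ return its input with probability $\alpha$, and zero otherwise. With this compressor and zero initialization, EF21, EF-BV, DASHA and EF-RS all belong to the class above. Moreover:

- $\mathcal B_\alpha\in\mathbb B(\alpha)$;
- $\alpha^{-1}\mathcal B_\alpha\in\mathbb U(1/\alpha-1)$;
- $(1-\eta)\alpha^{-1}\mathcal B_\alpha\in\mathbb C(\eta,\omega)$, if $\omega\ge\eta(1-\eta)$ and $\alpha$ is as in Section 2.1.

**Theorem 5.** *Let $0\le L_\pm\le\sqrt nL$, and let the workers use a nonzero multiple of $\mathcal B_\alpha$. Call a problem admissible if the $f_i$ are smooth, $f$ is $L$-smooth, and (2) holds.*

*(a) Let $L\ge680\mu$ and*
$$
\mathcal K:=\frac1\alpha+\Big(1+\frac1{\alpha n}\Big)\frac L\mu+\frac{L_\pm}{\alpha\sqrt n\,\mu}.
$$
*For every $T\ge1$, there is an admissible problem satisfying the PŁ condition with constant $\mu$ on which every method in the class has*
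$$
\mathbb E\,\Delta(\hat x)\ge\tfrac14\,e^{-3400\,T/\mathcal K}\,\Delta(0)>0 .
$$

*(b) Suppose that a method in the class guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ after $T$ rounds on all admissible problems with $f(0)-f^{\inf}\le\Delta_0$. Then*
$$
T\ge\max\left\{\frac1{2\min(1,\alpha n)}\left\lfloor\frac{L\Delta_0}{640\,\epsilon}\right\rfloor,\ \frac1{2\alpha}\left\lfloor\frac{L_\pm\Delta_0}{640\sqrt n\,\epsilon}\right\rfloor\right\}.
$$

The proof is in Appendix C. On the instances of part (a), EF-RS with zero initialization has $\Psi^0/\Delta(0)$ bounded independently of $T$. The factor in front of the logarithm in (8) is therefore optimal, in all parameters at once. For small $\epsilon$, part (b) matches the first term in Theorem 4.

The theorem concerns the worst compressor in a class, and its chain instances are nonconvex. It does not exclude faster rates for a particular compressor, for convex problems, or for methods with local gradient steps. It also leaves open the optimal dependence on $1-\eta$ in $\mathbb C(\eta,\omega)$ when $\omega\ll1-\eta$.

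## Appendix A: The gradient estimation error

**Lemma 1.** *With the parameters (7), for every $\gamma>0$ and $t\ge0$,*
$$
\mathbb E\,H^{t+1}+\mathbb E\|g^{t+1}-\nabla f(x^t)\|^2\le\Big(1-\frac\rho{10}\Big)\mathbb E\,H^t+\mathcal L^2\,\mathbb E\|x^{t+1}-x^t\|^2 .
$$

*Proof.* We omit the index $t$ and write $+$ for $t+1$. All second moments are finite by induction, since the gradients and the proximity operator are Lipschitz.

Let $\xi_i:=d_i-v_i-ce_i$. Conditionally on the past, the $\xi_i$ are independent and centered. Using total expectations, define
$$
A:=\mathbb E\|\bar v\|^2,\quad B:=\frac1n\sum_i\mathbb E\|v_i-\bar v\|^2,\quad D:=\mathbb E\|\bar e\|^2,\quad Z:=\mathbb E\|x^+-x\|^2,
$$
$$
\sigma^2:=\frac1n\sum_i\mathbb E\|\xi_i\|^2,\qquad X:=\frac{\nu\sigma^2}n,\qquad \beta:=\frac{2\hat\omega\nu}n .
$$
Then $\mathbb E\|\bar\xi\|^2=\sigma^2/n$. By (7), $\beta\le\frac1{16}$ and $2\hat\omega\rho\le\frac1{16}$.

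*Step 1: the error memories.* We have $e_i^+=(1-\rho)e_i-\lambda\xi_i$. Since $\lambda^2=\rho\nu$,
$$
D^+=(1-\rho)^2D+\lambda^2\sigma^2/n\le(1-\rho)D+\rho X. \tag{9}
$$
The quantity $\frac1n\sum_i\mathbb E\|e_i\|^2$ obeys the equality in (9) with $\sigma^2$ in place of $\sigma^2/n$. Both quantities start at zero, so $\frac1n\sum_i\mathbb E\|e_i\|^2=nD$ at all times. Therefore
$$
\sigma^2\le\frac{\hat\omega}n\sum_i\mathbb E\|v_i+ce_i\|^2\le2\hat\omega(A+B+c^2nD).
$$
Using $\nu c^2=\rho$, we obtain
$$
X\le\beta(A+B)+2\hat\omega\rho D\le\frac{A+D}{16}+\beta B. \tag{10}
$$

*Step 2: the deviations of the residuals.* The update of $h_i$ gives
$$
v_i^+=(1-\lambda)v_i-(\nu-\lambda)d+\nabla f_i(x^+)-\nabla f_i(x). \tag{11}
$$
The term containing $d$ cancels in $v_i^+-\bar v^+$. We apply the inequality $\|(1-\lambda)a+b\|^2\le(1-\lambda)\|a\|^2+\|b\|^2/\lambda$ and then (2):
$$
B^+\le(1-\lambda)B+\frac{L_\pm^2}\lambda Z. \tag{12}
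$$

*Step 3: the mean residual.* Average (11) and substitute $d=\bar v+c\bar e+\bar\xi$. This gives $\bar v^+=w+\nabla f(x^+)-\nabla f(x)$, where
$$
w:=(1-\nu)\bar v-\nu c(1-c)\bar e-\nu(1-c)\bar\xi .
$$
The vector $\bar\xi$ is conditionally centered, and $c(1-c)\le\frac14$. By convexity of the squared norm,
$$
\mathbb E\|w\|^2\le(1-\nu)A+\frac\nu{16}D+\nu X .
$$
Young's inequality gives, pathwise, $\|\bar v^+\|^2\le(1+\frac\nu2)\|w\|^2+\frac3\nu L^2\|x^+-x\|^2$. Hence
$$
A^+\le\Big(1-\frac\nu2\Big)A+\frac{3\nu}{32}D+\frac{3\nu}2X+\frac{3L^2}\nu Z. \tag{13}
$$

*Step 4: the gradient estimate.* The identity $\bar h=g+\bar e$ holds initially and is preserved by the updates. Consequently,
$$
\nabla f(x)-g^+=\bar v+\bar e-\nu d=(1-\nu)\bar v+(1-\lambda)\bar e-\nu\bar\xi .
$$
Set $W:=A+D+2\beta B$. By (10),
$$
\mathbb E\|g^+-\nabla f(x)\|^2\le2A+2D+X\le\tfrac94W. \tag{14}
$$

*Step 5: combining the estimates.* Let
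$$
U:=\frac19\mathbb E\,H=\frac2\nu A+\frac1\rho D+\frac{5\beta}\lambda B .
$$
Add (13), (9) and (12) with these weights, and then use (10):
$$
\begin{aligned}
U^+&\le U-A-\tfrac{13}{16}D-5\beta B+4X+\Big(\frac{6L^2}{\nu^2}+\frac{10\hat\omega L_\pm^2}{n\rho}\Big)Z\\
&\le U-\tfrac34A-\tfrac9{16}D-\beta B+\tfrac19\mathcal L^2Z\\
&\le U-\tfrac12W+\tfrac19\mathcal L^2Z .
\end{aligned}
$$
Thus $\mathbb E\,H^+\le\mathbb E\,H-\frac92W+\mathcal L^2Z$.

Since $\rho\le\lambda\le\nu$, we have $U\le\frac5{2\rho}W$, that is, $\frac\rho{10}\mathbb E\,H\le\frac94W$. Together with (14), this proves the lemma. ∎

## Appendix B: Proofs of Theorems 2, 3 and 4

We use the same descent argument as the analysis of EF-BV. Let
$$
\delta:=x^{t+1}-x^t,\qquad \zeta:=\nabla f(x^t)-g^{t+1},\qquad u:=-\delta/\gamma-g^{t+1}.
$$
Then $u\in\partial R(x^{t+1})$ and $\nabla f(x^t)+u=\zeta-\delta/\gamma$. By smoothness of $f$ and convexity of $R$,
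$$
\begin{aligned}
(f+R)(x^{t+1})-(f+R)(x^t)&\le\langle\nabla f(x^t)+u,\delta\rangle+\frac L2\|\delta\|^2\\
&=\frac\gamma2\|\zeta\|^2-\frac\gamma2\|\nabla f(x^t)+u\|^2-\frac{1-\gamma L}{2\gamma}\|\delta\|^2 .
\end{aligned}
$$
Take expectations and add $\gamma/2$ times the inequality of Lemma 1:
$$
\begin{aligned}
\mathbb E\Big[(f+R)(x^{t+1})+\frac\gamma2H^{t+1}\Big]\le{}&\mathbb E\Big[(f+R)(x^t)+\Big(1-\frac\rho{10}\Big)\frac\gamma2H^t\Big]\\
&-\frac\gamma2\mathbb E\|\nabla f(x^t)+u\|^2-\frac{1-\gamma L-\gamma^2\mathcal L^2}{2\gamma}\mathbb E\|\delta\|^2 .
\end{aligned} \tag{15}
$$

**Proof of Theorem 2.** Here $u=0$ and $\gamma L+\gamma^2\mathcal L^2\le\gamma(L+\mathcal L)\le1$, so the last term of (15) can be dropped. The PŁ condition gives
$$
\mathbb E\,\Psi^{t+1}\le(1-\gamma\mu)\,\mathbb E\,\Delta(x^t)+\Big(1-\frac\rho{10}\Big)\frac\gamma2\mathbb E\,H^t .
$$
The claim follows by induction. ∎

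**Proof of Theorem 3.** By smoothness and the KŁ condition at $x^{t+1}$,
$$
\|\nabla f(x^t)+u\|^2\ge\tfrac12\|\nabla f(x^{t+1})+u\|^2-L^2\|\delta\|^2\ge\mu\Delta(x^{t+1})-L^2\|\delta\|^2 .
$$
Moreover, $\gamma L+\gamma^2L^2+\gamma^2\mathcal L^2\le\gamma(2L+\mathcal L)\le1$. Substituting into (15) yields
$$
\mathbb E\,\Psi^{t+1}\le\mathbb E\,\Delta(x^t)+\Big(1-\frac\rho{10}\Big)\frac\gamma2\mathbb E\,H^t\le\max\Big(\frac1{1+\gamma\mu/2},\,1-\frac\rho{10}\Big)\mathbb E\,\Psi^t .
$$
The claim follows by induction. ∎

**Proof of Theorem 4.** Again $u=0$ and the last term of (15) can be dropped. Summing over $t<T$ gives
$$
\frac\gamma2\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le f(x^0)-f^{\inf}+\frac\gamma2H^0 .
$$
Divide by $\gamma T/2$. ∎

## Appendix C: Proof of Theorem 5

The proof uses the zero-chain technique of Carmon et al. (2020). Geometrically scaled PŁ chains are due to Yue et al. (2023). The assignment of separate blocks to the functions follows Fang et al. (2018) and Bai et al. (2024), and slowing a chain by random compression follows Huang et al. (2022) and He et al. (2023a). We construct one chain that serves both parts of the theorem.

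### C.1 A chain function

Let
$$
a(u):=\int_0^u4\max\{0,\min(s,1-s)\}\,ds,\qquad b(u):=a(u/2),\qquad P(u):=\tfrac12\operatorname{dist}(u,[0,1])^2 .
$$
The function $a$ is nondecreasing, vanishes for $u\le0$, and equals $1$ for $u\ge1$. It satisfies $a(\frac12)=\frac12$ and $a(u)\le2u^2$. Its derivative is $4$-Lipschitz and bounded by $2$. Also, $b'(u)=\max\{0,\min(u,2-u)\}$.

Fix $q\in[\frac12,1]$ and $N\ge1$. For $x\in\mathbb R^N$, set $z_0:=0$ and $z_j:=1-q^{-j/2}x_j$, and define
$$
\Phi(x):=\sum_{j=1}^Nq^j\big(\phi_j+P(z_j)\big),\qquad \phi_j:=1-\big(1-a(z_{j-1})\big)\big(1-b(z_j)\big)\in[0,1].
$$
We have $\min\Phi=0$, attained at $z=0$, and $0<\Phi(0)\le\sum_{j=1}^Nq^j$.

**Lemma 2.**

1. *$\Phi$ is $10$-smooth.*
2. *If $x_j=0$ for all $j>k$, then $\partial_j\Phi(x)=0$ for all $j>k+1$.*
3. *If $q=1-1/K$ with $K\ge2$, then $\Phi$ satisfies the PŁ condition with constant $1/(34K)$.*
4. *If $x_j=0$ for all $j>k$, where $k\le N/2$, then $\Phi(x)\ge\frac14q^k\Phi(0)$.*
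5. *If $q=1$ and $x_N=0$, then $\|\nabla\Phi(x)\|\ge\frac14$.*

*Proof.* We have $\partial_j\Phi=-q^{j/2}G_j$, where
$$
G_j=\big(1-a(z_{j-1})\big)b'(z_j)+P'(z_j)+q\,a'(z_j)\big(1-b(z_{j+1})\big),
$$
and the last term is absent for $j=N$.

For two points $x,x'$, the bounds on $a$, $b$ and $P$ give
$$
|\partial_j\Phi(x)-\partial_j\Phi(x')|\le2|x_{j-1}-x'_{j-1}|+6|x_j-x_j'|+2|x_{j+1}-x'_{j+1}|,
$$
with out-of-range terms omitted. This proves claim 1. If $z_{j-1}=z_j=1$, then $G_j=0$, which proves claim 2.

Next, if $z_j<0$, then $G_j=P'(z_j)=z_j$. If $z_j\ge0$, all three terms of $G_j$ are nonnegative. Hence, for every $j$,
$$
P(z_j)=\tfrac12P'(z_j)^2\le\tfrac12G_j^2 .
$$
Let $j^\star$ be the first index with $z_j>\frac12$, or $N+1$ if there is none. For $j\le\min(j^\star,N)$, we have $a(z_{j-1})\le\frac12$. Since $\frac12b'(u)+P'(u)\ge u/2$ for $u\ge0$, it follows that
$$
|G_j|\ge|z_j|/2\qquad\text{for } j\le\min(j^\star,N).
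$$
In particular, $|G_{j^\star}|\ge\frac14$ if $j^\star\le N$. This proves claim 5.

For claim 3, use $\phi_j\le2z_{j-1}^2+\frac12z_j^2$ to get
$$
\sum_{j<j^\star}q^j\phi_j\le\frac52\sum_{j<j^\star}q^jz_j^2\le10\sum_{j<j^\star}q^jG_j^2 .
$$
If $j^\star\le N$, we also have
$$
\sum_{j\ge j^\star}q^j\phi_j\le Kq^{j^\star}\le16Kq^{j^\star}G_{j^\star}^2 .
$$
Since $\|\nabla\Phi\|^2=\sum_jq^jG_j^2$, we conclude that $\Phi\le(16K+\frac12)\|\nabla\Phi\|^2\le17K\|\nabla\Phi\|^2$.

For claim 4, each $j>k$ has $\phi_j\ge b(1)=\frac12$. Therefore
$$
\Phi(x)\ge\frac{q^k}2\sum_{j=1}^{N-k}q^j\ge\frac{q^k}4\sum_{j=1}^Nq^j\ge\frac{q^k}4\Phi(0).\qquad∎
$$

### C.2 Two distributed instances

Let $x$ consist of $m$ blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^N$, and let $s>0$. A worker assigned to block $l$ holds the function $\frac{\ell s^2}{10}\Phi(x^{(l)}/s)$. We use two assignments.

- **Instance I.** All workers share one block. Set $m=1$, $\ell=L$ and $p=\min(1,\alpha n)$.
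- **Instance II.** Each worker has its own block. Set $m=n$, $\ell=\sqrt nL_\pm$ and $p=\alpha$.

In both cases,
$$
f(x)=\frac{\ell s^2}{10m}\sum_{l=1}^m\Phi(x^{(l)}/s),
$$
which is $(\ell/m)$-smooth, with $\ell/m\le L$. The left side of (2) vanishes in Instance I. In Instance II, it is at most
$$
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\frac{\ell^2}n\|x-y\|^2=L_\pm^2\|x-y\|^2 .
$$
So both instances are admissible.

Let $k_l^t$ be the largest index of block $l$ that lies in $S^t$, or $0$ if there is none. By Lemma 2(2), $k_l^t$ increases by at most one per round. It can increase only if the compressor of a worker assigned to block $l$ lets its input through, which has conditional probability at most $p$. Thus
$$
k_l^T\le T,\qquad \mathbb E\,k_l^T\le pT. \tag{16}
$$

### C.3 Proof of part (a)

Take $s=1$, $N=2T$ and $q=1-1/K$, where $K:=\ell/(340m\mu)$. Provided that $K\ge2$, Lemma 2(3) shows that $f$ satisfies the PŁ condition with constant $\mu$. By Lemma 2(4), (16) and Jensen's inequality,
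$$
\mathbb E\,\Delta(\hat x)\ge\tfrac14q^{pT}\Delta(0)\ge\tfrac14e^{-2pT/K}\Delta(0). \tag{17}
$$
Define
$$
\mathcal K_1:=\frac L{\mu\min(1,\alpha n)},\qquad \mathcal K_2:=\frac{L_\pm}{2\alpha\sqrt n\,\mu},\qquad \mathcal K_3:=\frac{340}\alpha,
$$
and let $\mathcal K_\star$ be their maximum. Since $\mathcal K\le5\mathcal K_\star$, it suffices to find an instance with $\mathbb E\,\Delta(\hat x)\ge\frac14e^{-680T/\mathcal K_\star}\Delta(0)$.

If $\mathcal K_\star=\mathcal K_1$, use Instance I. Then $K\ge2$ and $2p/K=680/\mathcal K_1$, so (17) applies.

If $\mathcal K_\star=\mathcal K_2$, use Instance II. The inequality $\mathcal K_2\ge\mathcal K_3$ gives $K\ge2$, and $2p/K=340/\mathcal K_2$, so (17) applies again.

Otherwise, $\mathcal K_\star=\mathcal K_3>\mathcal K_1\ge680$, so $\alpha<\frac12$. Take $f_i(x)=\frac\mu2\|x-n\mathbf e_i\|^2$ on $\mathbb R^n$, where $\mathbf e_i$ is the $i$-th basis vector. This problem is admissible and satisfies the PŁ condition with constant $\mu$, and $\Delta(x)=\frac\mu2\sum_i(x_i-1)^2$. Only worker $i$ can bring coordinate $i$ into $S^t$. Hence
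$$
\mathbb E\,\Delta(\hat x)\ge(1-\alpha)^T\Delta(0)\ge e^{-2\alpha T}\Delta(0)=e^{-680T/\mathcal K_3}\Delta(0).\qquad∎
$$

### C.4 Proof of part (b)

In either instance, let $N:=\lfloor\ell\Delta_0/(640m\epsilon)\rfloor$. We must show that $T\ge N/(2p)$, so we may assume $N\ge1$. Take $q=1$ and $s^2=6400m\epsilon/\ell^2$. Then $f(0)-f^{\inf}\le\ell s^2N/10\le\Delta_0$.

Suppose that $T<N/(2p)$. By (16) and Markov's inequality, the last coordinate of each block of $\hat x$ is zero with probability at least $\frac12$. Lemma 2(5) then gives
$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac m2\Big(\frac{\ell s}{40m}\Big)^2=2\epsilon,
$$
which contradicts the guarantee. ∎
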